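# A short proof of consistency for the network-based naive Bayes classifier

Claude

*Autonomous unpublished manuscript*

**Abstract** The network-based naive Bayes (NNB) classifier predicts the label of a node from its binary predictors and its links to $n$ labeled nodes. Huang, Guan, Zhou and Wang showed that it is consistent in three regimes of the predictor dimension $d\propto n^{\lambda}$ and the link probabilities $\pi\propto n^{-\gamma}$, for a fixed number of suitably separated classes. We give a short and elementary proof of their theorem. Each fitted likelihood is compared with the true likelihood: a square-root moment controls the wrong classes, and the binomial variance controls the correct one. No distinction between regimes is needed. Under the same boundedness and separation conditions, the proof applies whenever $0\leqslant\gamma<1$ and $\log d=o(n)$.

**Keywords** classification, consistency, Hellinger affinity, naive Bayes, social network data

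**MSC(2010)** 62H30, 91D30

## 1 Introduction

Naive Bayes classifies an observation by multiplying estimated one-dimensional likelihoods. It copes well with high dimension: under suitable conditions, a sample size logarithmic in the number of predictors brings it close to its asymptotic error (see [8, 13]). When the observations are nodes of a network, their links carry further information about the labels. This has been exploited in vertex classification for block models (see [9]) and in network-based logistic regression (see [12]). For the related problem of community detection, likelihood ratio bounds have given optimal error rates (see [4]) and exact recovery thresholds in the presence of node attributes (see [3]).

Huang, Guan, Zhou and Wang [7] combined naive Bayes with a directed block model and called the result the network-based naive Bayes (NNB) model. Their main theorem says that, in three asymptotic regimes, the fitted rule labels a new node correctly with probability tending to one. Their proof, the only one we know of, splits the estimated log posterior odds into four terms. The predictor term needs a Taylor expansion, Bernstein's inequality and a divergence bound from [5]. The two network terms need the same divergence bound, a lemma proved by a four-case covariance calculation, and a six-term remainder estimate. The three regimes come from comparing the resulting powers of $n$.

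We show that none of this is needed if each fitted likelihood is compared with the *true* likelihood of the new node. For a wrong class, the square root of the ratio has an exponentially small conditional mean. For the correct class, each factor of the ratio differs from one by an error of mean square exactly $1/m$, where $m$ is the number of observations behind the estimate. This identity does not involve the probability being estimated, so sparse links need no special treatment. The only probability inequalities used are those of Markov and Hoeffding.

The ingredients are classical. The square-root bound goes back to Bhattacharyya [1] and Chernoff [2], and bounds of this kind are standard for block models (see [3, 4]). Dividing by the true likelihood and then treating numerator and denominator separately is borrowed from the theory of posterior consistency (see [10, 11]). The uniform control of the predictor estimates is as in [8], and the identity just mentioned is the formula for the mean of Pearson's chi-square statistic. Our contribution is to combine them into a short proof of the theorem of [7].

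Section 2 recalls the model and the rule and states the results. Section 3 contains some closing comments. The consistency theorem is proved in Appendix A, and a supplement on very sparse networks is proved in Appendix B. The classifier is unchanged, so we refer to [7] for numerical studies.

## 2 Methodology

### 2.1 Network-based naive Bayes model

We use the model of [7]. Node $i$ has a label $Y_i\in\{1,\ldots,K\}$ and binary predictors $X_{i1},\ldots,X_{id}$, where $d\geqslant1$. For $i\neq i'$, the link $a_{ii'}\in\{0,1\}$ records whether $i$ follows $i'$. The labels are independent, with $\mathrm P(Y_i=k)=\alpha_k$. Given the labels, all predictors and links are mutually independent, and

$$
X_{ij}\sim\mathrm{Bernoulli}(\mu_{Y_ij}),\qquad a_{ii'}\sim\mathrm{Bernoulli}(\pi_{Y_iY_{i'}}),
$$

where all $\mu_{kj}$ and $\pi_{kl}$ lie in $(0,1)$. The parameters and $d$ may depend on $n$.

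The training data consist of the labels $\mathbb Y=(Y_1,\ldots,Y_n)$, the predictors of these $n$ nodes and the links among them. Let $n_k$ be the number of training nodes in class $k$. The maximum likelihood estimator $\hat\theta=(\hat\alpha,\hat\mu,\hat\pi)$ is given by

$$
\hat\alpha_k=\frac{n_k}{n},\qquad
\hat\mu_{kj}=\frac1{n_k}\sum_{i:\,Y_i=k}X_{ij},\qquad
\hat\pi_{kl}=\frac{1}{n_k\{n_l-I(k=l)\}}\sum_{i\neq i':\,Y_i=k,\,Y_{i'}=l}a_{ii'},
$$

where the sums run over training nodes. An estimate with zero denominator may be defined arbitrarily.

### 2.2 Classification rule

For a new node $n+1$ we observe $d$ predictors and $2n$ links. Collect these binary variables in one vector $Z=(Z_s)$. Given $\mathbb Y$ and $Y_{n+1}=t$, the coordinate $Z_s$ has success probability

$$
p_{ts}=\begin{cases}
\mu_{tj} & \text{for the coordinate } X_{n+1,j},\\
\pi_{Y_it} & \text{for the coordinate } a_{i,n+1},\\
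\pi_{tY_i} & \text{for the coordinate } a_{n+1,i}.
\end{cases}
$$

Let $\hat p_{ts}$ be the corresponding entry of $\hat\theta$, and write $f(p,1)=p$ and $f(p,0)=1-p$. The likelihood of class $t$ and its fitted version are

$$
L_t=\prod_s f(p_{ts},Z_s),\qquad \hat L_t=\prod_s f(\hat p_{ts},Z_s).
$$

The NNB rule maximizes the estimated posterior probability, with ties broken arbitrarily:

$$
\hat Y_{n+1}=\mathop{\arg\max}_{1\leqslant t\leqslant K}\ \hat\alpha_t\hat L_t. \tag{2.1}
$$

This is the rule (2.6) of [7]. The linear form displayed there is obtained by taking logarithms.

### 2.3 Theoretical properties

Fix $K\geqslant2$ and constants $\nu>0$, $M\geqslant1$ and $\gamma\geqslant0$. We use two conditions.

**(C1)** For all $j$ and all $k\neq l$,

$$
\alpha_k\geqslant\nu,\qquad \nu\leqslant\mu_{kj}\leqslant1-\nu,\qquad |\mu_{kj}-\mu_{lj}|\geqslant\nu,\qquad \pi_{kk}-\pi_{kl}\geqslant\nu n^{-\gamma}.
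$$

**(C2)** $\max_{k,l}\pi_{kl}\leqslant Mn^{-\gamma}$ and $\log d=o(n)$.

Our Condition (C1) is part of Condition (C1) of [7]. The latter also bounds $\pi_{kl}$ and $\pi_{kk}-\pi_{lk}$ below by $\nu n^{-\gamma}$, which we do not need.

**Theorem 2.1.** *Assume* (C1) *and* (C2) *with* $0\leqslant\gamma<1$. *Then, as* $n\to\infty$,

$$
\mathrm P(\hat Y_{n+1}=k\mid Y_{n+1}=k)\to1\quad\text{for every }1\leqslant k\leqslant K. \tag{2.2}
$$

The main theorem of [7] is the following special case. As in the proof given there, the node to be classified is numbered $n+1$.

**Corollary 2.2** (See [7, Theorem 2.1]). *Assume* (C1), $d\propto n^\lambda$ *and* $\pi_{kl}\propto n^{-\gamma}$. *Suppose that* (1) $0\leqslant\gamma<1/4$, *or* (2) $1/4\leqslant\gamma<1/2<\lambda\leqslant1$, *or* (3) $1/2\leqslant\gamma<\lambda\leqslant1$. *Then* $\mathrm P(\hat Y_{n+1}=1\mid Y_{n+1}=1)\to1$.

Indeed, the two proportionality assumptions imply (C2), and $\gamma<1$ in each regime.

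The condition $\gamma<1$ means that the expected degree diverges. When the expected degree stays bounded, consistency depends on the predictors. The next result is not needed for Corollary 2.2.

**Proposition 2.3.** *Assume* (C1) *and* (C2) *with* $\gamma\geqslant1$. *If* $d\to\infty$, *then* (2.2) *holds. If* $d$ *is bounded, then no classifier based on the training data and* $Z$ *satisfies* (2.2).

## 3 Concluding remarks

The proof shows why the three regimes can be dropped. In [7], a lower bound of order $n^{1-2\gamma}$ for the network signal is set against a remainder bound of order $\max\{n^\gamma,n^{1/2}\log n\}$. In Appendix A, the network signal is at least of order $n^{1-\gamma}$, and estimating the link probabilities costs the correct class only $O_{\mathrm P}(1)$ in log-likelihood. For $d\propto n^\lambda$ with $\lambda\geqslant0$, Theorem 2.1 and Proposition 2.3 give the exact range: under (C1) and (C2), the conclusion (2.2) holds if and only if $\gamma<1$ or $\lambda>0$.

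Two restrictions of [7] remain. Every predictor is assumed to separate every pair of classes, and predictors and links are assumed independent given the labels. We have not treated feature selection or dependence.

## Appendix A Proof of Theorem 2.1

We use Hoeffding's inequality [6]: the average $\hat p$ of $m$ independent $\mathrm{Bernoulli}(p)$ variables satisfies $\mathrm P(|\hat p-p|>\varepsilon)\leqslant2e^{-2m\varepsilon^2}$ for $\varepsilon>0$.

By symmetry, let the true class be $1$. Put $r=d+n^{1-\gamma}$, which tends to infinity, and $c=\nu^3/(128M)$. With probability tending to one, every $n_k\geqslant\nu n/2$. We condition throughout on such a $\mathbb Y$ and on $Y_{n+1}=1$, and all bounds below are uniform in $\mathbb Y$.

The $Z_s$ are now independent $\mathrm{Bernoulli}(p_{1s})$ variables, independent of $\hat\theta$. Each $\hat p_{ts}$ is an average of $m_{ts}$ independent $\mathrm{Bernoulli}(p_{ts})$ variables. For large $n$, we have $m_{ts}\geqslant\nu n/2$ for a predictor and $m_{ts}\geqslant\nu^2n^2/8$ for a link. Hence the event

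$$
G=\Big\{\max_{k,j}|\hat\mu_{kj}-\mu_{kj}|\leqslant\nu/2,\quad \max_{k,l}|\hat\pi_{kl}-\pi_{kl}|\leqslant\nu n^{-\gamma}/2\Big\}
$$

fails with probability at most $2Kd\,e^{-\nu^3n/4}+2K^2e^{-\nu^4n^{2-2\gamma}/16}\to0$.

**Step 1.** *For each $t\neq1$, we have $\hat L_t\leqslant e^{-2cr}L_1$ with probability tending to one.*

By independence,

$$
\mathrm E\Big(\sqrt{\hat L_t/L_1}\,\Big|\,\hat\theta\Big)=\prod_s\Big\{\sqrt{p_{1s}\hat p_{ts}}+\sqrt{(1-p_{1s})(1-\hat p_{ts})}\Big\}. \tag{A.1}
$$

For $p\in(0,1)$ and $q\in[0,1]$, the bounds $\sqrt{(1-p)(1-q)}\leqslant1-(p+q)/2$ and $(\sqrt p+\sqrt q)^2\leqslant4\max\{p,q\}$ give

$$
\sqrt{pq}+\sqrt{(1-p)(1-q)}\leqslant1-\frac{(\sqrt p-\sqrt q)^2}{2}\leqslant\exp\Big\{-\frac{(p-q)^2}{8\max\{p,q\}}\Big\}.
$$

So every factor in (A.1) is at most $1$. On $G$, two groups of factors are smaller.

- Each of the $d$ predictors has $|\mu_{1j}-\hat\mu_{tj}|\geqslant\nu/2$. Its factor is at most $\exp(-\nu^2/32)$.
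- Each of the $n_1\geqslant\nu n/2$ links $a_{i,n+1}$ with $Y_i=1$ has $\pi_{11}-\hat\pi_{1t}\geqslant\nu n^{-\gamma}/2$ and $\pi_{11}\leqslant Mn^{-\gamma}$. Its factor is at most $\exp\{-\nu^2n^{-\gamma}/(32M)\}$.

Thus (A.1) is at most $e^{-2cr}$ on $G$, and Markov's inequality gives

$$
\mathrm P(\hat L_t>e^{-2cr}L_1)\leqslant1-\mathrm P(G)+e^{-cr}\to0.
$$

**Step 2.** *We have $\hat L_1\geqslant e^{-cr}L_1$ with probability tending to one.*

Write $\hat L_1/L_1=\prod_s(1+\delta_s)$, where $\delta_s=(\hat p_{1s}-p_{1s})/p_{1s}$ if $Z_s=1$, and $\delta_s=(p_{1s}-\hat p_{1s})/(1-p_{1s})$ if $Z_s=0$. Since $Z_s$ is independent of $\hat p_{1s}$,

$$
\mathrm E\delta_s^2=\frac{p_{1s}(1-p_{1s})}{m_{1s}}\Big(\frac1{p_{1s}}+\frac1{1-p_{1s}}\Big)=\frac1{m_{1s}}. \tag{A.2}
$$

On $G$, every predictor has $|\delta_s|\leqslant1/2$. Each of the $2n$ links has $\mathrm P(|\delta_s|>1/2)\leqslant4/m_{1s}=O(n^{-2})$. So with probability tending to one, all $|\delta_s|\leqslant1/2$. Since $1+x\geqslant e^{-2|x|}$ for $|x|\leqslant1/2$, we then have

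$$
\hat L_1/L_1\geqslant\exp\Big(-2\sum_s|\delta_s|\Big).
$$

By (A.2) again,

$$
\mathrm E\sum_s|\delta_s|\leqslant\sum_sm_{1s}^{-1/2}=O(dn^{-1/2}+1)=o(r).
$$

Markov's inequality gives $\mathrm P(2\sum_s|\delta_s|>cr)\to0$, which completes Step 2.

Finally, $L_1>0$ and $\hat\alpha_1\geqslant\nu/2$. By the two steps, with probability tending to one,

$$
\max_{t\neq1}\frac{\hat\alpha_t\hat L_t}{\hat\alpha_1\hat L_1}\leqslant\frac2\nu\,e^{-cr}<1,
$$

and the rule (2.1) returns class $1$. □

## Appendix B Proof of Proposition 2.3

Suppose that $d\to\infty$. Repeat Appendix A with $r=d$, deleting the condition on $\hat\pi$ from $G$. Then $\mathrm P(G)\to1$ still holds. In Step 1, bound every link factor by $1$, since the predictor factors alone give the bound $e^{-2cr}$. Step 2 uses neither $\gamma$ nor the deleted condition. Hence (2.2) holds.

Now suppose that $d$ is bounded, and let $n>M$. Given the training data and any value of $Y_{n+1}$, the event $Z=0$ has probability at least $b_n=\nu^d(1-M/n)^{2n}$, and $\liminf b_n>0$. On this event, a classifier $\tilde Y$ returns a label $h$ determined by the training data, which are independent of $Y_{n+1}$. Therefore

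$$
\sum_{k=1}^2\mathrm P(\tilde Y\neq k\mid Y_{n+1}=k)\geqslant b_n\{\mathrm P(h\neq1)+\mathrm P(h\neq2)\}\geqslant b_n,
$$

so $\tilde Y$ does not satisfy (2.2). □
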